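\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{xpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dN}{\mathbb{N}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Te}{\Theta}
\newcommand{\te}{\theta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\hte}{\widehat{\theta}}
\newcommand{\ind}{\mathbf{1}}

\title{\textsf{An exact condition for the strong consistency\\ of asymptotic M-estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

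\begin{document}
\maketitle

\begin{abstract}
Chafa\"\i\ and Concordet proved that asymptotic $M$-estimators on a compact parameter space are strongly consistent when some continuous map improves every wrong parameter. We allow this map to be randomized and discontinuous. The resulting condition is necessary and sufficient for consistency under all stationary ergodic samples with the given marginal law. Outside a meagre set of laws, it is necessary for i.i.d.\ samples alone. More generally, we determine the set of possible limit points of the estimators, with no assumption of integrability or identifiability.
\end{abstract}

\section{Introduction}

Most proofs of strong consistency follow Wald \cite{Wald}. A wrong parameter is compared with the true one, and an integrable envelope makes the comparison locally uniform. This method was developed by Kiefer and Wolfowitz \cite{KW}, Huber \cite{Huber} and Perlman \cite{Perlman}. Later versions use one-sided bracketing (Dudley \cite{Dudley}), epi-convergence for independent or ergodic data (Hess \cite{Hess}, Choirat, Hess and Seri \cite{CHS}), or blocks of observations on a compactification (Reverbel and Segers \cite{RS}). Perlman \cite{Perlman} and Zaman \cite{Zaman} also obtained necessary and sufficient conditions, within classes of models which are already assumed to satisfy a dominance condition.

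In nonparametric models the envelope often fails to be integrable. Wang \cite{Wang} therefore compared a parameter $\te$ with a competitor depending on $\te$, and Pfanzagl \cite{Pfanzagl} applied this idea to concave models. Chafa\"\i\ and Concordet \cite[Theorem 2.1]{CC} gave it an abstract form. They consider i.i.d.\ observations of law $P$, a compact parameter space $\Te$, and a real contrast $m_\te(x)$ which is continuous in $\te$. They prove that all asymptotic $M$-estimators converge almost surely to $\te^*$ under the following hypothesis.
\begin{quote}
\textbf{(CC)} For some continuous $a^*:\Te\to\Te$, every $\te\neq\te^*$ has a neighborhood $V$ such that $(\sup_V(m-m_{a^*}))^+\in\rL^1(P)$, and satisfies $P(m_\te-m_{a^*(\te)})<0$.
\end{quote}
This theorem was recently used to remove moment conditions in probit models \cite{DP}.

We show here that a suitable weakening of \textbf{(CC)} has a converse. The competitor $a^*(\te)$ becomes a probability measure on $\Te$, and its dependence on $\te$ is arbitrary. The parameters which cannot be improved in this way form a nonempty compact set $\Te_P$. This set contains the limit points of all asymptotic $M$-estimators, for every stationary ergodic sample with marginal $P$. It is exactly the limit set of one such sequence of estimators, for a suitable hidden Markov sample with marginal $P$, and also for the i.i.d.\ sample when $P$ is generic in the sense of Baire. Thus $\Te_P$ plays the role of the set of maximizers of $\te\mapsto Pm_\te$, even when no difference $m_\te-m_{\te'}$ has an expectation. To our knowledge, no characterization free of dominance assumptions was known. We keep the compactness and the finite continuous contrast of \cite{CC}, and make no claim about the semicontinuous or noncompact settings treated in some of the works above.

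Several ingredients have precedents. In game theory, an action which is never a best response is dominated by a mixed action \cite{Pearce}, and this is the reason for randomizing $a^*$. Our duality between integrable envelopes and random measures is of the same kind as those of Kellerer \cite{Kellerer} and of Ambrosio, Di Marino and Savar\'e \cite{ADS}. Van Handel \cite{vH} showed, for bounded separable classes, that bracketing becomes necessary for uniform laws of large numbers when all ergodic processes are allowed. McGoff and Nobel \cite{MN} describe exact limit sets of minimum risk estimators under an integrability condition. Category arguments were used in consistency problems by Freedman \cite{Freedman}.

Throughout, $\Te$ is a compact metric space and $\cX$ is a measurable space. The function $m:\Te\times\cX\to\dR$ is continuous in $\te$ and measurable in $x$, and $m_\te:=m(\te,\cdot)$. For a given law, continuity for almost all $x$ reduces to this case by changing $m$ on a null set. The map $x\mapsto m(\cdot,x)$ is measurable with values in the separable Banach space $(\cC(\Te),\|\cdot\|)$. The set $\cM_1(\Te)$ of probability measures on $\Te$ is compact and metrizable for weak convergence, and we put
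$$
m_a(x):=\int_\Te m(\eta,x)\,da(\eta),\qquad a\in\cM_1(\Te).
$$

An \emph{ergodic sample} of a probability measure $P$ on $\cX$ is a stationary ergodic sequence $(X_n)_{n\geq1}$ with marginal law $P$. A stationary sequence with this marginal is a \emph{hidden Markov sample} if there are a stationary irreducible aperiodic Markov chain $(J_n)$ on a countable set, and laws $(Q_s)$, such that given the chain the $X_n$ are independent with laws $Q_{J_n}$. Such a sample is $\beta$-mixing, hence ergodic, see \cite{Bradley}. With $\dP_n:=\frac1n\sum_{i\leq n}\delta_{X_i}$, let
$$
M_n(\te):=\dP_nm_\te
\quad\text{and}\quad
R_n(\te):=\max_\Te M_n-M_n(\te).
$$
A sequence of \emph{asymptotic $M$-estimators} is a sequence of measurable functions $\hte_n$ of $(X_1,\ldots,X_n)$, with values in $\Te$, such that $R_n(\hte_n)\to0$ almost surely (a.s.). It is \emph{strongly consistent} for $\te^*$ if $\hte_n\to\te^*$ a.s. We do not assume that $P$ belongs to a model indexed by $\Te$.

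\begin{xpl}[A contrast without expectations]\label{ex:tree}
Let $\Te$ be the one-point compactification, by a point $\te^*$, of the discrete set of words $v\in\{-1,1\}^d$, $d\geq1$. An observation is $x=(N,\sigma_1,\sigma_2,\ldots)$. Under $P$ the coordinates are independent, the $\sigma_i$ are fair signs, and $N$ is a positive integer with infinite mean. Put $m_{\te^*}:=0$ and
$$
m_v(x):=-2^{-d}+N\,\ind_{\{N>d\}}\sum_{i=1}^dv_i\sigma_i .
$$
This is continuous on $\Te$, since $m_v(x)=-2^{-d}$ once $d\geq N$. If $\te\neq\te'$, then for large $N$ the difference $m_\te-m_{\te'}$ is a constant plus $N$ times a nonzero linear form in the signs. Its positive and negative parts both have infinite mean. By Fubini's theorem, the same is true of its sum over a block of i.i.d.\ observations. Hence \textbf{(CC)} fails, as does any criterion which requires an integrable upper bound on such a difference. We shall see that all asymptotic $M$-estimators nevertheless converge to $\te^*$, for every ergodic sample.
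\end{xpl}

\begin{xpl}[Consistency due to independence]\label{ex:KE}
This is a simple case of a phenomenon studied by Kesten \cite{Kesten} and Erickson \cite{Erickson}. Let $\Te=\{0,1\}$, $\cX=\dR$ and $m(\te,x)=\te x$. Let $P(x>t)=\frac12t^{-1}$ and $P(x<-t)=\frac12t^{-1/4}$ for $t\geq1$. For an i.i.d.\ sample,
$$
\sum_{i\leq n}X_i^+\leq\Big(\sum_{i\leq n}(X_i^+)^{1/2}\Big)^2=O(n^2)\quad\text{a.s.},
\qquad
\dP\Big(\max_{i\leq n}X_i^-\leq n^3\Big)\leq e^{-n^{1/4}/2}.
$$
Thus $M_n(1)\to-\infty$ a.s., and all asymptotic $M$-estimators converge to $0$. We shall see that this fails for some mixing Markov chain with the same marginal.
\end{xpl}

\section{Main result and corollaries}

Call $\te_0\in\Te$ \emph{improvable} for $P$ if there exist an open neighborhood $V$ of $\te_0$, a map $a^*:V\to\cM_1(\Te)$ and a nonnegative $w\in\rL^1(P)$ such that
\begin{enumerate}
\item[\textbf{(I1)}] for each $\te\in V$, $\ m_\te-m_{a^*(\te)}\leq w$ holds $P$-almost everywhere;
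\item[\textbf{(I2)}] $\displaystyle\sup_{\te\in V}P\big(\max(m_\te-m_{a^*(\te)},-w)\big)<0$.
\end{enumerate}
The map $a^*$ need not be measurable. Truncation from below, as in \textbf{(I2)}, also appears in \cite{Zaman}. We denote by $\Te_P$ the set of points which are not improvable.

Given a $\sigma$-finite measure $\mu$ on $\cX$ and a measurable $W:\cX\to[1,\infty)$, let $\cD(\mu,W)$ be the set of probability measures $P\ll\mu$ with $PW<\infty$. It is complete for the distance $\int W\,d|P-P'|$.

\begin{thm}\label{th:main}
For every probability measure $P$ on $\cX$, the set $\Te_P$ is compact and nonempty. Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] For every ergodic sample of $P$ and every sequence of asymptotic $M$-estimators, a.s.\ all the limit points of the sequence belong to $\Te_P$.
\item[(ii)] There exist a hidden Markov sample of $P$ and a sequence of asymptotic $M$-estimators whose set of limit points is a.s.\ equal to $\Te_P$. If $P$ is atomless, this sample can be chosen to be itself a Markov chain.
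\item[(iii)] For all $\mu$ and $W$, and all $P$ outside a meagre subset of $\cD(\mu,W)$, the i.i.d.\ sample of $P$ admits a sequence of asymptotic $M$-estimators whose set of limit points is a.s.\ equal to $\Te_P$.
\end{enumerate}
\end{thm}

\begin{proof}
See Section \ref{se:proof}.
\end{proof}

Since $\Te$ is compact, a sequence converges exactly when it has a single limit point. This gives the announced characterization.

\begin{cor}[Exact condition]\label{co:iff}
For any $P$ and any $\te^*\in\Te$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $\te\neq\te^*$ is improvable.
\item[(b)] For every ergodic sample of $P$, all sequences of asymptotic $M$-estimators are strongly consistent for $\te^*$.
\item[(c)] The same holds for every hidden Markov sample of $P$.
\end{enumerate}
For $P$ outside a meagre subset of $\cD(\mu,W)$, they are also equivalent to
\begin{enumerate}
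\item[(d)] The same holds for the i.i.d.\ sample of $P$.
\end{enumerate}
\end{cor}

\begin{proof}
As $\Te_P$ is nonempty, (a) means $\Te_P=\{\te^*\}$. It implies (b) by (i), and (b) contains (c) and (d). Conversely, (c) implies (a) by (ii), and (d) implies (a) for generic $P$ by (iii).
\end{proof}

The next corollary recovers the theorem of \cite{CC}, for dependent data as well.

\begin{cor}[Chafa\"\i-Concordet]\label{co:cc}
Let $V$ be an open neighborhood of $\te_0$ and let $a^*:V\to\cM_1(\Te)$ be continuous. Put $d_\te:=m_\te-m_{a^*(\te)}$. If $(\sup_{\te\in V}d_\te)^+\in\rL^1(P)$ and $Pd_{\te_0}<0$, then $\te_0$ is improvable. In particular, \emph{\textbf{(CC)}} implies statements (a) to (d) of Corollary \ref{co:iff}.
\end{cor}

\begin{proof}
Let $w:=c+(\sup_Vd_\te)^+$. By monotone convergence, $P\max(d_{\te_0},-w)<0$ for a large constant $c$. By dominated convergence, $\te\mapsto P\max(d_\te,-w)$ is continuous on $V$. So \textbf{(I2)} holds on a smaller neighborhood. For the last assertion, identify points with Dirac masses.
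\end{proof}

Theorem \ref{th:main} also yields a converse to Wald's theorem. If a model is dominated on an arbitrarily small neighborhood of $\te^*$, then his global hypotheses are necessary.

\begin{cor}[Wald and its converse]\label{co:wald}
Fix $P$ and $\te^*\in\Te$.
\begin{enumerate}
\item[(1)] If $\sup_\Te(m-m_{\te^*})\in\rL^1(P)$, then $\Te_P$ is the set of maximizers of $D(\te):=P(m_\te-m_{\te^*})$.
\item[(2)] In all cases, $\sup_\Te m-\sup_Um\in\rL^1(P)$ for every open set $U\supset\Te_P$.
\end{enumerate}
Consequently, if $\sup_U(m-m_{\te^*})\in\rL^1(P)$ for some open $U\ni\te^*$, then statement (b) of Corollary \ref{co:iff} holds if and only if $\sup_\Te(m-m_{\te^*})\in\rL^1(P)$ and $D(\te)<0$ for all $\te\neq\te^*$.
\end{cor}

\begin{proof}
(1) By Fatou's lemma, $D:\Te\to[-\infty,\infty)$ is upper semicontinuous. It has a maximizer $\eta$, and $D(\eta)\geq0$. For every $a\in\cM_1(\Te)$ we have $P(m_\eta-m_a)=D(\eta)-\int D\,da\geq0$, so no maximizer is improvable. Every other point is improvable, by Corollary \ref{co:cc} with $a^*\equiv\delta_\eta$.

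(2) We may assume $U\neq\Te$. Apply Lemma \ref{le:brackets} below to $\Te\setminus U$, which gives $\cX_0$ and $h_1,\ldots,h_k$. Let $P_K$ be the restriction of $P$ to $\{x:\|m(\cdot,x)\|\leq K\}$. Choose $K$ and $\ep>0$ such that $P_Kh_i\leq-2\ep$ for all $i$, and let $H:=1+\max_i|h_i|$. For $x\in\cX_0$, the measure $Q:=P_K+\ep H(x)^{-1}\delta_x$ satisfies $Qh_i<0$ for all $i$. A maximizer $\te$ of the continuous function $\eta\mapsto Qm_\eta$ must therefore lie in $U$. For every $\eta\in\Te$,
$$
\ep H(x)^{-1}\big(m_\eta(x)-m_\te(x)\big)\leq P_K(m_\te-m_\eta)\leq2K .
$$
Hence $0\leq\sup_\Te m-\sup_Um\leq2KH/\ep$ on $\cX_0$.

The last assertion follows from (1) and (2), since (b) means $\Te_P=\{\te^*\}$.
\end{proof}

\begin{rem}[Randomization is needed]
In Example \ref{ex:tree}, let $a^*(v)$ be the uniform law on the two words obtained by appending one letter to $v$. Then
$$
m_v-m_{a^*(v)}=-2^{-d-1}+(d+1)\,\ind_{\{N=d+1\}}\sum_{i=1}^dv_i\sigma_i
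$$
is bounded and has negative mean. Each word is isolated, hence improvable, and so $\Te_P=\{\te^*\}$. No Dirac mass could serve as $a^*(v)$. In particular, condition (a) is strictly weaker than \textbf{(CC)}, and the gain is already present for i.i.d.\ data.
\end{rem}

\begin{rem}[The exceptional set]
In Example \ref{ex:KE}, each function $m_\te-m_a$ is a multiple of $x$, and has an integrable upper bound only if it vanishes. Thus $\Te_P=\{0,1\}$. By (ii), some asymptotic $M$-estimator diverges a.s.\ along a $\beta$-mixing Markov chain with marginal $P$, although all of them converge for the i.i.d.\ sample. The meagre set in (iii) therefore cannot be removed. We do not characterize i.i.d.\ consistency for these exceptional laws.
\end{rem}

\section{Log-likelihood and mixture models}

For the concave models of Pfanzagl \cite{Pfanzagl}, the set $\Te_P$ can be computed for every $P$. The inequality which describes it is familiar. It is Lindsay's gradient condition \cite{Lindsay}, it appears in Patilea's study of misspecified convex models \cite{Patilea}, and it underlies the moment-free reverse information projection of Larsson, Ramdas and Ruf \cite{LRR}.

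\begin{cor}[Concave models]\label{co:concave}
Suppose that $\Te$ is a convex subset of a topological vector space, and that $m_\te=\log f_\te$, where $\te\mapsto f_\te(x)>0$ is concave for every $x$. Then, for every $P$,
$$
\Te_P=\{\te\in\Te:\ P(f_\eta/f_\te)\leq1\text{ for all }\eta\in\Te\},
$$
and any two functions $f_\te$ with $\te\in\Te_P$ agree $P$-almost everywhere.
\end{cor}

\begin{proof}
If $\te$ belongs to the right-hand side, then for every $a$ the function $m_\te-m_a$ is at least $1-\int(f_\eta/f_\te)\,da(\eta)$, which has nonnegative mean. So $\te\in\Te_P$.

Suppose instead that $u:=f_\eta/f_\te$ satisfies $Pu>1$ for some $\eta$. As $\la$ decreases from $1/2$ to $0$, the function $\la^{-1}\log(1-\la+\la u)$ stays above $-2\log2$ and increases to $u-1$. Fix $\la$ for which its mean is positive. By concavity,
$$
\log f_{\te'}-\log f_{(1-\la)\te'+\la\eta}\leq-\log(1-\la+\la f_\eta/f_{\te'})\leq-\log(1-\la)
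$$
for all $\te'$. Corollary \ref{co:cc}, with the contraction $\te'\mapsto(1-\la)\te'+\la\eta$, shows that $\te$ is improvable.

Finally, if $\te,\eta\in\Te_P$ then $P(u+1/u)\leq2$, which forces $u=1$ almost everywhere.
\end{proof}

Let now $\cZ$ be a second countable locally compact Hausdorff space. Let $k:\cX\times\cZ\to(0,\infty)$ be measurable in $x$, with $k(x,\cdot)$ in the space $\cC_0(\cZ)$ of continuous functions vanishing at infinity. Put $f_\te(x):=\int k(x,z)\,d\te(z)$ and $m_\te:=\log f_\te$. Asymptotic $M$-estimators over $\cM_1(\cZ)$ are defined as before, although this set need not be compact.

\begin{cor}[Mixtures]
For any ergodic sample of any law $P$, every sequence of asymptotic maximum likelihood estimators in $\cM_1(\cZ)$ is a.s.\ relatively compact for weak convergence, and its limit points $\te$ satisfy
\begin{equation}\label{eq:grad}
P\big(k(\cdot,z)/f_\te\big)\leq1\quad\text{for all }z\in\cZ .
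\end{equation}
This inequality determines $f_\te$ up to a $P$-null set.
\end{cor}

\begin{proof}
The sub-probability measures on $\cZ$ form a convex set which is compact and metrizable for vague convergence. Allowing them does not change $\sup M_n$. Fix $\eta\in\cM_1(\cZ)$ and a positive $\varphi\in\cC_0(\cZ)$. By compactness, $\psi_\delta:=\sup\{f_\te:\te(\varphi)<\delta\}$ decreases pointwise to $0$ as $\delta\downarrow0$. If $0<\te(\varphi)<\delta$, then
$$
\log f_\te-\log f_{(\te+\eta)/2}\leq h_\delta:=\log\frac{2\psi_\delta}{\psi_\delta+f_\eta}\leq\log2 .
$$
For small $\delta$ we have $Ph_\delta<0$. By the ergodic theorem, $\hte_n$ then belongs eventually to the compact convex set $\Te_\delta$ of sub-probabilities with $\te(\varphi)\geq\delta$.

Apply Theorem \ref{th:main}(i) and Corollary \ref{co:concave} on $\Te_\delta$, for a sequence $\delta\downarrow0$. Each Dirac mass belongs to $\Te_\delta$ for small $\delta$, so every vague limit point $\te$ satisfies \eqref{eq:grad}. Integrating \eqref{eq:grad} against $\te$ gives $\te(\cZ)\geq1$. Thus $\te$ is a probability measure and a weak limit point. If $\te,\te'\in\cM_1(\cZ)$ both satisfy \eqref{eq:grad}, then $P(f_{\te'}/f_\te+f_\te/f_{\te'})\leq2$, and $f_\te=f_{\te'}$ almost everywhere.
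\end{proof}

In a well specified and identifiable mixture model, the true mixing law is the only solution of \eqref{eq:grad}, and one recovers Pfanzagl's consistency theorem.

\section{Proof of the main result}\label{se:proof}

We use two classical facts. The first is the strong law of large numbers for integrable i.i.d.\ variables in the separable Banach space $\cC(\Te)$, see \cite[Chapter 7]{LT}. The second is the minimax theorem \cite{Fan}: if $A$ and $C$ are nonempty convex sets, $A$ is compact Hausdorff, and $L:A\times C\to\dR$ is affine in each variable and continuous in the first, then $\min_A\sup_CL=\sup_C\min_AL$.

Put $B(x):=\|m(\cdot,x)\|<\infty$ and $P_K:=\ind_{\{B\leq K\}}P$. For a finite measure $\rho$ on $\cX$, we write $|\rho|$ for its mass. If $\rho B<\infty$, then $\rho m\in\cC(\Te)$ denotes the function $\te\mapsto\rho m_\te$. For a nonempty open set $V\subset\Te$, define
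$$
r_V(\phi):=\max_\Te\phi-\sup_V\phi\geq0,\qquad\phi\in\cC(\Te).
$$
The functional $r_V$ is positively homogeneous and $2$-Lipschitz, and $r_V(M_n)=\inf_VR_n$.

\begin{lem}[Brackets]\label{le:brackets}
Let $F$ be a nonempty compact set of improvable points. There exist a measurable set $\cX_0$ with $P(\cX_0)=1$, and integrable real functions $h_1,\ldots,h_k$ with $Ph_i<0$, with the following property. For each $\te\in F$, there are $a\in\cM_1(\Te)$ and $i\leq k$ such that $m_\te-m_a\leq h_i$ on $\cX_0$.
\end{lem}

\begin{proof}
By compactness of $F$, it suffices to prove the conclusion with $F$ replaced by an open set $V$ on which \textbf{(I1)} and \textbf{(I2)} hold. Take $w$ finite everywhere, and let $-\ep<0$ be the supremum in \textbf{(I2)}. Let $G$ be the closure of the graph of $a^*$ in the compact metrizable space $\Te\times\cM_1(\Te)$. For $g=(\te,a)\in G$, put $u_g:=\max(m_\te-m_a,-w)$. For every $x$, the map $g\mapsto u_g(x)$ is continuous.

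Apply \textbf{(I1)} on a countable dense subset of the graph. By continuity, we obtain a set $\cX_0$ of full measure on which $|u_g|\leq w$ for all $g\in G$. By dominated convergence, $Pu_g\leq-\ep$ for all $g\in G$.

Let $h_{g,\delta}$ be the supremum of $\ind_{\cX_0}u_{g'}$ over $g'$ in the open ball of $G$ with center $g$ and radius $\delta$. It is measurable by separability, bounded in absolute value by $w$, and tends to $\ind_{\cX_0}u_g$ as $\delta\downarrow0$. Hence $Ph_{g,\delta(g)}<0$ for some $\delta(g)>0$. Finitely many of these balls cover $G$, and the corresponding functions are the required $h_i$.
\end{proof}

The next lemma is the main step towards the converse. Near a point which is not improvable, a near-maximum can be created by a random perturbation whose mean is controlled by the tail of $P$.

\begin{lem}[Duality]\label{le:dual}
Let $V$ be an open set meeting $\Te_P$, and let $\ep,K>0$. There exist $K'\geq K+1$, finite measures $\rho_1,\ldots,\rho_L$, and positive weights $\pi_1,\ldots,\pi_L$ of sum $1$, such that
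$$
\sum_{l=1}^L\pi_l\rho_l\leq2\,\ind_{\{K<B\leq K'\}}P
\qquad\text{and}\qquad
r_V\big((P_K+\rho_l)m\big)\leq\ep\quad\text{for every }l .
$$
\end{lem}

\begin{proof}
Since $\cC(\Te)$ is separable, we can partition $\{B>K\}$, up to a null set, into at most countably many sets $(A_i)_{i\in I}$ such that $p_i:=P(A_i)>0$ and
$$
\|m(\cdot,x)-m(\cdot,y)\|\leq\ep/4\qquad\text{for }x,y\in A_i .
$$
The function $B$ is bounded on each $A_i$. Let $E$ be the cone of finitely supported nonnegative families $u=(u_i)_{i\in I}$. Put $\rho_u:=\sum_iu_i\ind_{A_i}P$ and
$$
\Gamma:=\{u\in E:\ r_V((P_K+\rho_u)m)\leq\ep\}.
$$
It suffices to show that the convex hull of $\Gamma$ meets the open convex set
$$
O:=\{u\in c_0(I):\ u_i<2\text{ for all }i\}.
$$
We suppose that it does not, and prove that every point of $V$ is improvable, which is a contradiction.

We first find $z\in\ell^1(I)$ such that
\begin{equation}\label{eq:z}
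z\geq0,\qquad\sum_iz_i\leq\tfrac12,\qquad\langle z,u\rangle\geq1\quad\text{for all }u\in\Gamma .
\end{equation}
If $\Gamma$ is empty, take $z=0$. Otherwise the Hahn--Banach theorem gives a nonzero $z\in\ell^1(I)$ with $\sup_O\langle z,\cdot\rangle\leq\inf_\Gamma\langle z,\cdot\rangle$. The set $O$ contains all negative multiples of the basis vectors $e_i$, so $z\geq0$, and the supremum equals $2\sum_iz_i$. Normalizing $\sum_iz_i=\frac12$ gives \eqref{eq:z}.

The convex set $C:=\{u\in E:\langle z,u\rangle<1\}$ contains $0$ and is disjoint from $\Gamma$. Fix $\te\in V$. For every $u\in C$,
$$
\min_{a\in\cM_1(\Te)}(P_K+\rho_u)(m_\te-m_a)\leq-r_V\big((P_K+\rho_u)m\big)<-\ep .
$$
By the minimax theorem, there is $a^*(\te)\in\cM_1(\Te)$ such that $d:=m_\te-m_{a^*(\te)}$ satisfies
$$
\rho_ud\leq s:=-\ep-P_Kd\qquad\text{for all }u\in C .
$$
Taking $u=0$ gives $s\geq0$. Also $s\leq2K$, since $|d|\leq2K$ on $\{B\leq K\}$. Taking $u=te_i$ and letting $t$ increase to $1/z_i\in(0,\infty]$ gives $P(d\,\ind_{A_i})\leq sz_i$. The oscillation of $d$ on $A_i$ is at most $\ep/2$, so
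\begin{equation}\label{eq:cell}
d\leq\frac{sz_i}{p_i}+\frac\ep2\qquad\text{on }A_i .
\end{equation}
The function
$$
w:=2K+\ep+2K\sum_i\frac{z_i}{p_i}\ind_{A_i}
$$
is integrable and does not depend on $\te$, and $d\leq w$ almost everywhere. This is \textbf{(I1)}. Moreover $\max(d,-w)=d$ on $\{B\leq K\}$, and the right-hand side of \eqref{eq:cell} is nonnegative. Therefore
$$
P\max(d,-w)\leq P_Kd+s\sum_iz_i+\frac\ep2\leq-\ep-s+\frac s2+\frac\ep2\leq-\frac\ep2 .
$$
This is \textbf{(I2)}.
\end{proof}

Fix a countable base $\cV$ of nonempty open subsets of $\Te$, and let $\cV_P$ consist of its members which meet $\Te_P$. In the next two lemmas we assume $\Te_P\neq\emptyset$, which is proved independently below. We let $(V_j)_{j\geq1}$ be a sequence in $\cV_P$ in which every member occurs infinitely often.

\begin{lem}[Selection]\label{le:select}
Suppose that a sample satisfies
\begin{equation}\label{eq:star}
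\text{a.s.,}\quad\liminf_{n\to\infty}r_V(M_n)=0\quad\text{for every }V\in\cV_P .
\end{equation}
Then some sequence of asymptotic $M$-estimators has a.s.\ every point of $\Te_P$ as a limit point.
\end{lem}

\begin{proof}
By \eqref{eq:star}, there are integers $1=t_1<t_2<\cdots$ such that, with probability at least $1-2^{-j}$, we have $r_{V_j}(M_n)<1/j$ for some $n\in[t_j,t_{j+1})$. Fix a dense sequence in $\Te$. For $n\in[t_j,t_{j+1})$, let $\hte_n$ be its first term which lies in $V_j$ and satisfies $R_n<1/j$. If there is none, take its first term satisfying $R_n<1/j$. These estimators are measurable and $R_n(\hte_n)\to0$. By the Borel--Cantelli lemma, a.s.\ they visit each $V\in\cV_P$ infinitely often.
\end{proof}

\begin{lem}[An unfavorable sample]\label{le:sample}
Some hidden Markov sample of $P$ satisfies \eqref{eq:star}. If $P$ is atomless, it can be chosen to be a Markov chain.
\end{lem}

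\begin{proof}
The observations with large $B$ will be grouped into long and rare blocks. Some blocks imitate the measures of Lemma \ref{le:dual}, and the others carry the remaining mass of $P$.

Choose $K_1>0$ with $P(B\leq K_1)>0$. Apply Lemma \ref{le:dual} successively to $(V_j,1/j,K_j)$, and denote its output by $K_{j+1}$, $(\rho_{j,l})_l$ and $(\pi_{j,l})_l$. The sets $S_0:=\{B\leq K_1\}$ and $S_j:=\{K_j<B\leq K_{j+1}\}$, $j\geq1$, partition $\cX$.

\emph{Step 1: the blocks.} A \emph{pattern} is a finite, possibly empty, list $(Q_1,\ldots,Q_\ell)$ of probability measures on $\cX$, together with a rate $\la>0$. Its \emph{intensity} is the measure $\la(Q_1+\cdots+Q_\ell)$. Blocks of this pattern arrive at the times of a Poisson process of rate $\la$ on $(0,\infty)$. Each block consists of one draw from each of $Q_1,\ldots,Q_\ell$. All Poisson processes and draws are independent.

Stage $0$ has one pattern, with the single law $P(\cdot\mid S_0)$ and rate $P(S_0)$. Stage $j\geq1$ depends on an integer $N_j$. For each $l$, it has an \emph{active} pattern of rate $\pi_{j,l}/(2N_j)$, made of $\lfloor N_j|\rho_{j,l}|\rfloor$ copies of $\rho_{j,l}/|\rho_{j,l}|$. This pattern is empty if $\rho_{j,l}=0$. The sum of the active intensities is at most $\frac12\sum_l\pi_{j,l}\rho_{j,l}\leq\ind_{S_j}P$. Let $\nu_j$ be $\ind_{S_j}P$ minus the sum of the active intensities. If $\nu_j\neq0$, we add a \emph{passive} pattern of rate $|\nu_j|/N_j$, made of $N_j$ copies of $\nu_j/|\nu_j|$. Stage $j$ then has total intensity $\ind_{S_j}P$, and total rate at most $3/(2N_j)$.

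Set $N_0:=1$. Once the earlier stages are fixed, we choose $N_j\geq2^jN_{j-1}$ large enough for the following two bounds. If $T_j$ is the sum of $m(\cdot,x)$ over all entries $x$ of the blocks of stages $0,\ldots,j-1$ which arrive by time $N_j$, then
\begin{equation}\label{eq:bulk}
\dP\big(\|T_j/N_j-P_{K_j}m\|>1/j\big)\leq2^{-j}.
\end{equation}
If $T_{j,l}$ is the sum of $m(\cdot,x)$ over one block of the $l$-th active pattern, then
\begin{equation}\label{eq:block}
\dP\big(\|T_{j,l}/N_j-\rho_{j,l}m\|>1/j\big)\leq2^{-j}.
\end{equation}
Both follow from the law of large numbers in $\cC(\Te)$. For \eqref{eq:bulk}, the contributions of the unit time intervals are i.i.d.\ and integrable, with mean $P_{K_j}m$. For \eqref{eq:block}, the summands are bounded and $l$ takes finitely many values.

A \emph{state} $s$ is a pattern together with a position in it. Write $\la_s$ for the rate of the pattern and $Q_s$ for the law at that position. The states of stage $j$ are finitely many, and the sum of their measures $\la_sQ_s$ is $\ind_{S_j}P$.

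If $P$ is atomless, we modify stage $j\geq1$ before defining the next one. Partition $S_j$ into countably many cells on which $x\mapsto m(\cdot,x)$ has oscillation at most $1/(j(1+\max_l|\rho_{j,l}|))$. Split each cell $A$ into pieces $A_s$, indexed by the states of the stage, with $P(A_s)=\la_sQ_s(A)$. Replace $Q_s$ by $P(\cdot\mid\bigcup_AA_s)$. The total intensity is unchanged. The new law gives each cell the same mass as the old one, so old and new draws can be coupled to lie in the same cell. Hence \eqref{eq:block} remains true with $2/j$ in place of $1/j$, and we use only this weaker bound. After these modifications, the laws $Q_s$ of distinct states are carried by disjoint sets.

\emph{Step 2: near-maxima.} The total rate is finite, so we can concatenate the blocks in order of arrival into a sequence $(Y_n)$. Let $n_j$ be the number of entries which have arrived by time $N_j$. Stage $0$ alone gives $\liminf_jn_j/N_j\geq P(S_0)>0$ a.s.

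Let $E_j$ be the event that exactly one block of stage $j$ arrives by time $N_j$, and that this block is active. These events are independent, and
$$
\dP(E_j)=\tfrac12e^{-1/2-|\nu_j|}\geq\tfrac12e^{-3/2}.
$$
So a.s., for each $V\in\cV_P$, the event $E_j$ occurs for infinitely many $j$ with $V_j=V$. On the other hand, the probability that a block of a stage $i>j$ arrives by time $N_j$ is at most
$$
N_j\sum_{i>j}\frac3{2N_i}\leq\frac32\,2^{-j}.
$$
Combine this bound with \eqref{eq:bulk}, \eqref{eq:block} and the Borel--Cantelli lemma. Almost surely, for all large $j$ such that $E_j$ occurs, there is an $l$ for which
$$
\Big\|\frac1{N_j}\sum_{i\leq n_j}m(\cdot,Y_i)-(P_{K_j}+\rho_{j,l})m\Big\|\leq\frac3j .
$$
For these $j$, the choice of $\rho_{j,l}$ and the properties of $r_{V_j}$ give
$$
r_{V_j}\Big(\frac1{n_j}\sum_{i\leq n_j}m(\cdot,Y_i)\Big)\leq\frac{7N_j}{j\,n_j},
$$
and the right-hand side tends to $0$. Thus $(Y_n)$ satisfies \eqref{eq:star}.

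\emph{Step 3: stationarity.} The states of the successive entries $Y_n$ form a Markov chain. It runs through a pattern, and then jumps to the first position of a nonempty pattern chosen with probability proportional to its rate. This chain is irreducible. It is aperiodic, because the state of stage $0$ can follow itself. The weights $\la_s$ are invariant: they are constant along each pattern, and the mass leaving the last positions is redistributed in proportion to the rates. Finally,
$$
\sum_s\la_sQ_s=\sum_{j\geq0}\ind_{S_j}P=P ,
$$
so in particular $\sum_s\la_s=1$. Starting the chain from $(\la_s)$ therefore gives a hidden Markov sample $(X_n)$ of $P$.

This sample consists of an a.s.\ finite initial segment, followed by a copy of $(Y_n)$. Since $B$ is finite everywhere, the initial segment does not affect \eqref{eq:star}. In the atomless case the hidden state is a.s.\ a function of the current observation, so $(X_n)$ is a Markov chain.
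\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The improvable points form an open set, so $\Te_P$ is compact. Let $F$ be a nonempty compact set disjoint from $\Te_P$, and take $\cX_0,h_1,\ldots,h_k$ from Lemma \ref{le:brackets}. For an ergodic sample, a.s.\ all observations lie in $\cX_0$. Since $\dP_nm_a\leq\max_\Te M_n$ for every $a\in\cM_1(\Te)$, the ergodic theorem gives a.s.
\begin{equation}\label{eq:sep}
\liminf_{n\to\infty}\inf_FR_n\geq\lim_{n\to\infty}\min_{i\leq k}(-\dP_nh_i)=\min_{i\leq k}(-Ph_i)>0 .
\end{equation}
This is impossible for $F=\Te$, so $\Te_P$ is nonempty. Applying \eqref{eq:sep} to those sets $\{\te:\operatorname{dist}(\te,\Te_P)\geq1/j\}$, $j\geq1$, which are nonempty proves (i).

Statement (ii) follows from Lemmas \ref{le:select} and \ref{le:sample}, together with (i).

For (iii), write $\cD:=\cD(\mu,W)$. For $V\in\cV$ and $j\geq1$, let
$$
O_{V,j}:=\big\{Q\in\cD:\ Q^{\otimes n}\big(r_V(M_n)<1/j\big)>1-2^{-j}\text{ for some }n\geq j\big\}.
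$$
This set is open, because the $Q^{\otimes n}$-probability of a fixed event is continuous in $Q$ for total variation. Its boundary is thus nowhere dense. Let $P\in\cD$ lie outside the union of these countably many boundaries, which is meagre.

Fix $V\in\cV_P$ and $j\geq1$. For each $K$, Lemma \ref{le:dual} with $\ep=1/(4j)$ provides a measure $\rho\ll P$, one of the $\rho_l$, such that
$$
\rho W\leq2P(W\ind_{\{B>K\}})
\qquad\text{and}\qquad
r_V\big((P_K+\rho)m\big)\leq\frac1{4j}.
$$
Let $Q_K$ be $P_K+\rho$ divided by its mass. As $K\to\infty$, this mass tends to $1$ and $Q_K\to P$ in $\cD$. For large $K$ we have $r_V(Q_Km)\leq1/(2j)$. Since $B$ is $Q_K$-essentially bounded, the law of large numbers in $\cC(\Te)$ shows that $Q_K\in O_{V,j}$. So $P$ belongs to the closure of $O_{V,j}$. As it is not on the boundary, $P\in O_{V,j}$.

This holds for all $V\in\cV_P$ and all $j$. By the Borel--Cantelli lemma, the i.i.d.\ sample of $P$ satisfies \eqref{eq:star}. Lemma \ref{le:select} and (i) complete the proof.
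\end{proof}

\end{document}
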